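# The Sample Size Needed for Binary Causal Excursion Effects over Long Windows: A Sharp Stretched-Exponential Law

Claude

*Autonomous unpublished manuscript*

## Abstract

In a micro-randomized trial, a binary proximal outcome often records whether an event occurs within a window of $\Delta$ decision points. Further treatments fall inside the window, so inverse probability weighting, even in its per-decision form, can require exponentially many participants in $\Delta$. We determine how much of this cost is unavoidable when treatments act through a hidden state that forgets its past at geometric rate $\rho$, with dynamics that may differ arbitrarily between individuals and over time. Suppose treatment is withheld with probability at least $q$, and the outcome records whether at least $h$ events occur. To estimate the causal excursion effect to accuracy $\delta$, the logarithm of the necessary and sufficient number of disjoint windows has order

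$$s+\Delta^{\kappa}s^{1-\kappa},\qquad s=h+\log(1/\delta),\qquad \kappa=\frac{\log(1/q)}{2\log(1/q)+\log(1/\rho)}<\frac12 .$$

The upper and lower bounds on this logarithm match up to constant factors. At fixed accuracy, an outcome that is a maximum of sub-outcomes costs $\exp\{\Theta(\Delta^\kappa)\}$, whereas a cumulative outcome with threshold proportional to $\Delta$ costs $\exp\{\Theta(\Delta)\}$. The estimator is explicit and fits no model for the hidden state.

## 1 Introduction

A micro-randomized trial (MRT) randomizes each participant many times, typically between a push notification and no notification. Its usual estimand is a causal excursion effect (Boruvka et al., 2018; Qian et al., 2021). When the outcome is defined over $\Delta$ decision points, this effect compares treating with not treating at the first point, with treatment withheld at the remaining $\Delta-1$ points. The trial itself seldom withholds treatment for that long.

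Bao et al. (2023) observed that many binary outcomes have a *maximum property*: they are the maximum of sub-outcomes measured within the window. Their per-decision estimator, pd-EMEE, stops multiplying inverse probability weights at the first event, in the spirit of Precup et al. (2000). They also applied the device to cumulative outcomes. The gain can be large, but when events are rare the variance still grows exponentially in $\Delta$. This raises two questions. How much can any estimator gain from the maximum property? Do cumulative outcomes permit the same gain?

Some restriction on carryover is needed, since otherwise an event might occur only after $\Delta-1$ consecutive untreated points. We use the model that Hu and Wager (2023) proposed for mobile health, enlarged to allow time-varying dynamics. Each individual has a hidden Markov state with their own transition laws, and the state forgets its past geometrically. For the *average* of the sub-outcomes, Hu and Wager obtained a polynomial minimax rate by weighting each sub-outcome over a short stretch of its past. This does not settle the problem for a maximum, which depends on the joint law of the whole window. Other approaches to off-policy evaluation with hidden states require the observations to be informative about those states (Zhang and Jiang, 2024). We make no such assumption.

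Our main contribution answers both questions in this model. Theorems 1 and 2 determine the logarithm of the sample size up to constant factors, jointly in the window length, the threshold and the accuracy. Table 1 shows the consequences at a fixed small accuracy. To our knowledge, neither bound was previously known.

**Table 1.** Worst-case number of participants, with one window per participant.

| Outcome | Method | Participants needed |
|---|---|---|
| At least one event | pd-EMEE | at least $q^{-(\Delta-1)}/2$ |
| At least one event | optimal | $\exp\{\Theta(\Delta^\kappa)\}$ |
| At least $h$ events, $h\le\Delta/2$ | optimal | $\exp\{\Theta(\Delta^\kappa h^{1-\kappa})\}$ |
| At least $\lfloor\Delta/2\rfloor$ events | optimal | $\exp\{\Theta(\Delta)\}$ |

The estimator uses the events that occur *after* additional treatments, which per-decision weighting discards. It attaches a weight to each gap between events and then extrapolates in two auxiliary parameters. Extrapolation of a generating function from thinned counts comes from work on population recovery (Moitra and Saks, 2013; De et al., 2017; Polyanskiy et al., 2017). Geometric averaging over lags recalls eligibility traces (Sutton, 1988). Our lower bound uses moment matching (see Wu and Yang, 2019) and a theorem of Paturi (1992). The new ingredients are the gap weights, with their two bounds in Lemmas 4 and 5, and a hidden Markov construction in which delayed treatment effects conceal the events that would occur without treatment.

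Section 2 gives the definitions and assumptions. Section 3 presents the estimator and Section 4 the matching lower bound. Section 5 is a discussion. All proofs are in the Supplementary Materials.

## 2 Definitions and Assumptions

### 2.1 Notation and MRT Data Structure

There are $n$ independent and identically distributed individuals, each followed over decision points $1,\dots,T+\Delta-1$. Windows begin at $t=1,\dots,T$. At decision point $t$, let $H_t$ be the observed history, $I_t$ the availability indicator and $A_t\in\{0,1\}$ the treatment. The randomization probability $p_t(H_t)$ is known and is zero when $I_t=0$. An overbar denotes a sequence, as in $\bar A_t=(A_1,\dots,A_t)$. The total number of disjoint windows is

$$N=n\lceil T/\Delta\rceil .$$

### 2.2 Maximum and Cumulative Outcomes

The sub-outcome $R_{t+1}\in\{0,1\}$ indicates an event between decision points $t$ and $t+1$. For an integer $1\le h\le\Delta/2$, the proximal outcome is

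$$Y_{t,\Delta}=\mathbb 1(R_{t+1}+\dots+R_{t+\Delta}\ge h).$$

For $h=1$ this is the maximum property of Bao et al. (2023); an example is opening an app within $\Delta$ days. For $h>1$ it is an instance of their generalized maximum property; an example is accumulating $h$ active minutes.

### 2.3 Causal Excursion Effect

Let $Y_{t,\Delta}(\bar A_{t-1},a,\bar 0)$ be the potential outcome when the trial protocol is followed before $t$, treatment $a$ is given at $t$, and no treatment is given afterwards. Define

$$\nu_a=\frac1T\sum_{t=1}^TE\{I_t\,Y_{t,\Delta}(\bar A_{t-1},a,\bar 0)\},\qquad \beta=\log(\nu_1/\nu_0).$$

When the fully marginal log relative risk is constant in $t$, as in the marginal model of Bao et al. (2023), it equals $\beta$.

### 2.4 Assumptions

Fix $q,\rho\in(0,1)$, $M\ge1$ and $0<\eta\le\min(1/2,1-q)$.

**Assumption 1 (Hidden state).** Each individual has an unobserved type $U$ and states $Z_1,Z_2,\dots$ in standard Borel spaces. Given $U$ and all states, observations and treatments through $A_t$, the law of $(Z_{t+1},R_{t+1})$ depends only on $(U,t,Z_t,A_t)$. Potential outcomes follow the same transition laws, with treatments set by intervention.

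**Assumption 2 (Randomization).** Given $(U,\bar Z_t,H_t)$, the treatment $A_t$ is Bernoulli with mean $p_t(H_t)\le1-q$, and $p_t(H_t)\ge\eta$ when $I_t=1$. Both $p_t(H_t)$ and $I_t$ are functions of $(U,t,Z_t)$.

**Assumption 3 (Fading carryover).** Given $U$, let $P_t$ be the kernel from $Z_t$ to $Z_{t+1}$ under $A_t=0$. For all $t,\ell,z,z'$,

$$\mathrm{TV}\{P_t\cdots P_{t+\ell-1}(z,\cdot),\ P_t\cdots P_{t+\ell-1}(z',\cdot)\}\le M\rho^\ell ,$$

where $\mathrm{TV}$ is total variation distance.

The state may contain both measured context and unmeasured quantities such as mood. Events may raise or lower the chance of later events, and the effect of a treatment need not vanish at any finite lag. Since $U$ is unrestricted, the untreated sub-outcomes can have any joint distribution.

Let $\mathcal P$ be the class of designs and distributions satisfying Assumptions 1–3 and $\nu_0,\nu_1\ge\eta$. For an accuracy $\delta$, put

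$$s=h+\log(1/\delta),\qquad \kappa=\frac{\log(1/q)}{\log\{1/(q^2\rho)\}},\qquad \Psi=s+\Delta^\kappa s^{1-\kappa}.$$

Throughout, $c$, $C$ and $\delta_0\le e^{-1}$ are positive constants that depend only on $(q,\rho,M,\eta)$. The values of $c$ and $C$ may change from line to line.

## 3 An Estimator Using Extrapolated Gap Weights

First make the probability of a usable untreated point constant. Set $B_t=0$ if $A_t=1$. If $A_t=0$, use auxiliary randomness to draw $B_t$ as Bernoulli with mean $q/\{1-p_t(H_t)\}$. Given the past, $B_t=1$ with probability exactly $q$.

Fix a window $t$ and write

$$L=\Delta-1,\qquad r_j=R_{t+j+1},\qquad B(i,j]=\prod_{l=i+1}^jB_{t+l}\qquad(0\le i<j\le L).$$

Let $k$ be the smallest positive integer with $\Delta(q^2\rho)^k\le s$. For complex $\omega$, the weight of a gap of length $g=j-i$ is

$$w_\omega(i,j)=\begin{cases}(1-\omega+\omega q^{k-g})\,B(i,j], & g\le k,\\[4pt] (1-\omega)\displaystyle\sum_{\ell=k}^{g-1}(\omega/q)^{\ell-k}B(j-\ell,j]+(\omega/q)^{g-k}B(i,j], & g>k.\end{cases}\tag{1}$$

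Define a polynomial $\Phi_t(u,\omega)$ by

$$y_0=1,\qquad y_j=-u\,r_j\sum_{i<j}y_i\,w_\omega(i,j),\qquad \Phi_t(u,\omega)=\sum_{j=0}^Ly_j.\tag{2}$$

At $\omega=1$, this is an inclusion–exclusion sum with full inverse probability weights. Its mean is the probability generating function of the untreated event count, evaluated at $1-q^ku$. At $\omega=0$, each weight looks back at most $k$ points.

Two facts make extrapolation possible when $u$ is small and near the positive real axis. The statistic itself is bounded by one near $\omega=0$ (Lemma 4). Its *mean* is at most $2\exp\{C\Delta(q\rho)^k\}$ in modulus on a disc that extends beyond $\omega=1$ (Lemma 5).

The extrapolation uses the constants

$$\varepsilon=\frac{\eta\delta}4,\quad u_0=\frac{1-q}{30},\quad z_0=1-u_0q^k,\quad \Lambda=\frac2{1+\rho},\quad \Gamma=\frac{4M\Delta q^k\rho^{k-1}}{1-\rho},$$

$$d_1=\Big\lceil\frac{6\log(2^{h+1}/\varepsilon)}{1-z_0}\Big\rceil,\qquad d_2=\Big\lceil\frac1{\log\Lambda}\log\frac{2^{h+1}4^{d_1}e^\Gamma}{\varepsilon(\Lambda-1)}\Big\rceil,$$

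and the maps

$$u(\zeta)=\frac{u_0(1-\zeta)}{1+z_0\zeta},\qquad \zeta(z)=\frac{z-z_0}{1-z_0z}.$$

For $0\le l<d_1$ and $h'\in\{h-1,h\}$, define

$$\lambda_l(h')=\frac1{2\pi\mathrm i}\oint_{|z|=1/2}\frac{\zeta(z)^l\{1-|\zeta(z)|^{2(d_1-l)}\}}{z^{h'}(1-z)}\,dz.\tag{3}$$

These numbers do not depend on the data, and they are real by conjugation symmetry.

**Algorithm 1: the estimator $\hat\beta$.**

**Step 1.** For each individual and window, expand $\Phi_t(u(\zeta),\omega)=\sum_{l,l'}c_{ll'}\zeta^l\omega^{l'}$ at the origin and form the pseudo-outcome

$$\hat Y_t=1-\sum_{l<d_1}\lambda_l(h-R_{t+1})\sum_{l'\le d_2}c_{ll'}.$$

**Step 2.** For $a=0,1$, let $\hat\nu_a$ be the average over individuals and windows of

$$\xi_t^a=\frac{I_t\,\mathbb 1(A_t=a)}{P(A_t=a\mid H_t)}\,\hat Y_t,$$

with $\xi_t^a=0$ when $I_t=0$.

**Step 3.** Project each $\hat\nu_a$ onto $[\eta,1]$, and let $\hat\beta$ be the logarithm of the ratio of the projected $\hat\nu_1$ to the projected $\hat\nu_0$.

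Step 1 amounts to running (2) on truncated power series. Once the numbers (3) are tabulated, it takes a number of arithmetic operations polynomial in $\Delta$ and $\log(1/\delta)$.

**Theorem 1.** *Let $T\ge1$, $1\le h\le\Delta/2$ and $0<\delta\le\delta_0$. If*

$$n\ge C\delta^{-2}\qquad\text{and}\qquad N\ge\exp(C\Psi),$$

*then $E(\hat\beta-\beta)^2\le\delta^2$ throughout $\mathcal P$.*

The proof is in Supplementary Material A.

**Remark 1 (Other reference regimes).** Suppose the later treatments in the excursion follow known probabilities $\pi_j(a\mid H_j)$ that are functions of $(U,j,Z_j)$ and satisfy $q\pi_j(a\mid H_j)\le P(A_j=a\mid H_j)$. Draw $B_j$ with mean $q\pi_j(A_j\mid H_j)/P(A_j\mid H_j)$, and impose Assumption 3 on the kernels under $\pi$. The proof of Theorem 1 is then unchanged.

## 4 A Matching Lower Bound

**Theorem 2.** *Let $T\ge1$, $1\le h\le\Delta/2$ and $0<\delta\le\delta_0$. Consider the members of $\mathcal P$ with $I_t\equiv1$, $p_t\equiv1-q$ and a marginal effect that is constant in $t$. If some estimator, possibly randomized, has mean squared error at most $\delta^2$ on all of them, then*

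$$n\ge c\delta^{-2}\qquad\text{and}\qquad N\ge\exp(c\Psi).$$

*For $h=1$ and $T\le\Delta$, this remains true when each individual has a finite state space and transition laws that do not depend on time.*

The last statement places the lower bound within the original model of Hu and Wager (2023). For comparison, the following elementary bound applies to pd-EMEE and to the estimator of Qian et al. (2021).

**Proposition 3.** *Let $T=h=1$, $I_t\equiv1$, $p_t\equiv1-q$ and $\delta\le\delta_0$. Suppose an estimator ignores each individual's observations after their first treatment at a point $j\ge2$. If its mean squared error is at most $\delta^2$ on all members of $\mathcal P$ with this design, then $n\ge q^{-(\Delta-1)}/2$.*

Both results are proved in Supplementary Material B.

**Remark 2 (Intuition for the exponent).** About $K=\Delta\rho^k$ events in a window can depend on treatments $k$ points earlier. Resolving a threshold among $K$ events takes a polynomial of degree about $\sqrt{sK}$. Alternatively, one can use only the fraction $q^k$ of events that follow $k$ untreated points, and undoing that thinning takes degree about $sq^{-k}$. The hardest lag equates the two costs, which gives $\Delta(q^2\rho)^k\approx s$ and degree $\Delta^\kappa s^{1-\kappa}$. For $\rho=1/2$, treatment probabilities $0.2$ and $0.6$ give $\kappa\approx0.20$ and $\kappa\approx0.36$.

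## 5 Discussion

Under fading carryover, the maximum property is worth far more than per-decision weighting extracts from it. It reduces the logarithm of the sample size from order $\Delta$ to order $\Delta^\kappa$. No method can do better, so polynomial sample sizes are impossible even though they suffice for average outcomes.

Instantaneous and cumulative events share the same per-decision weights but differ in difficulty. When the threshold is proportional to the window length, ordinary inverse probability weighting is already optimal up to the constant in the exponent.

The results have four limitations:

- Our constants are conservative. Algorithm 1 establishes what is attainable as windows grow, and we do not claim that it outperforms pd-EMEE on short windows.
- The estimator needs bounds on $M$ and $\rho$.
- Assumptions 2 and 3 do not cover designs whose randomization probabilities retain a permanent memory of past treatments.
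- Theorem 2 uses heterogeneity between individuals, so a homogeneous population may be easier.

## References

Bao, Y., Bell, L., Williamson, E., Garnett, C. and Qian, T. (2023). Estimating causal effects for binary outcomes using per-decision inverse probability weighting. arXiv:2308.12260.

Boruvka, A., Almirall, D., Witkiewitz, K. and Murphy, S. A. (2018). Assessing time-varying causal effect moderation in mobile health. *Journal of the American Statistical Association* 113.

De, A., O'Donnell, R. and Servedio, R. (2017). Sharp bounds for population recovery. arXiv:1703.01474.

Hu, Y. and Wager, S. (2023). Off-policy evaluation in partially observed Markov decision processes under sequential ignorability. *Annals of Statistics* 51.

Moitra, A. and Saks, M. (2013). A polynomial time algorithm for lossy population recovery. *FOCS*.

Paturi, R. (1992). On the degree of polynomials that approximate symmetric Boolean functions. *STOC*.

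Polyanskiy, Y., Suresh, A. T. and Wu, Y. (2017). Sample complexity of population recovery. *COLT*.

Precup, D., Sutton, R. S. and Singh, S. (2000). Eligibility traces for off-policy policy evaluation. *ICML*.

Qian, T., Yoo, H., Klasnja, P., Almirall, D. and Murphy, S. A. (2021). Estimating time-varying causal excursion effects in mobile health with binary outcomes. *Biometrika* 108.

Sutton, R. S. (1988). Learning to predict by the methods of temporal differences. *Machine Learning* 3.

Wu, Y. and Yang, P. (2019). Chebyshev polynomials, moment matching, and optimal estimation of the unseen. *Annals of Statistics* 47.

Zhang, Y. and Jiang, N. (2024). On the curses of future and history in future-dependent value functions for off-policy evaluation. arXiv:2402.14703.

# Supplementary Materials

## A Proof of Theorem 1

Let $\mathcal S=\{u:0<|u|\le(1-q)/18,\ |\arg u|\le\pi/6\}$. For $u\in\mathcal S$ we have $|1-u|^2\le1-\sqrt3|u|+|u|^2$, and hence

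$$|1-u|\le1-|u|/2.\tag{A.1}$$

### A.1 A Pathwise Bound

**Lemma 4.** *If $u\in\mathcal S$ and $|\omega|\le q/8$, then $|\Phi_t(u,\omega)|\le1$ for every realization of the data.*

*Proof.* Call $j$ *clean* if $B(\max(0,j-k),j]=1$. In particular, $0$ is clean. If $i$ is clean and $w_\omega(i,j)\ne0$, then $j$ is clean. Indeed, for $j-i\ge k$ every term of (1) contains $B(j-k,j]$, and for $j-i<k$ we have $B(i,j]=1$. By induction, $y_j=0$ unless $j$ is clean.

Let $S_j=\sum_{i\le j}y_i$. We prove $|S_j|\le1$ by induction, starting from $S_0=1$. It suffices to consider a clean $j$ with $r_j=1$. Put $f(g)=w_\omega(j-g,j)$ for $1\le g\le j$. From (1), $|f(1)-1|\le|\omega|$, and for $g<j$,

$$f(g+1)-f(g)=\begin{cases}\omega(q^{k-g-1}-q^{k-g}),&g<k,\\ (\omega/q)^{g+1-k}B(j-g,j]\,(B_{t+j-g}-q),&g\ge k.\end{cases}$$

Therefore

$$|f(1)-1|+\sum_{g=1}^{j-1}|f(g+1)-f(g)|\le\tfrac18+\tfrac18+\tfrac17<\tfrac12 .$$

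Summation by parts in (2) gives

$$S_j=(1-u)S_{j-1}-u\Big[\{f(1)-1\}S_{j-1}+\sum_{g=1}^{j-1}\{f(g+1)-f(g)\}S_{j-g-1}\Big].$$

Thus $|S_j|\le|1-u|+|u|/2\le1$ by (A.1). ∎

### A.2 A Bound on the Mean

Let $\mathcal F$ be generated by $U$ and all states, observations and auxiliary variables preceding $A_{t+1}$. It includes $A_t$, $R_{t+1}$ and $Z_{t+1}$. Let $F(z)$ be the conditional probability generating function of $r_1+\dots+r_L$, given $\mathcal F$, when all treatments after $t$ are withheld.

**Lemma 5.** *We have $E\{\Phi_t(u,1)\mid\mathcal F\}=F(1-q^ku)$. If $u\in\mathcal S$ and $|\omega|\le\Lambda$, then*

$$|E\{\Phi_t(u,\omega)\mid\mathcal F\}|\le2e^\Gamma.$$

*Proof.* Condition on $U$, and call decision point $t+j$ "step $j$". Relabel the untreated kernel at step $j$ as $P_j$. Let $Q_j$ be its sub-kernel on $\{r_j=1\}$, and let $\bar P_j$ be the kernel under the trial design. By Assumptions 1 and 2, integrating step $j$ against the factor $1$, $B_{t+j}$ or $B_{t+j}r_j$ applies the operator $\bar P_j$, $qP_j$ or $qQ_j$, respectively. All norms below are supremum norms or the induced operator norms.

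*Step 1: a backward recursion.* Expanding (2) gives

$$\Phi_t=\sum_{m\ge0}\ \sum_{0=j_0<j_1<\dots<j_m\le L}(-u)^m\prod_{l=1}^m r_{j_l}\,w_\omega(j_{l-1},j_l).$$

The factors in each product involve disjoint sets of steps. Put $v=q^ku$. By the Markov property, $E(\Phi_t\mid\mathcal F)=\varphi_0(Z_{t+1})$, where

$$\varphi_i=1-v\sum_{j>i}(G_{ij}+\mathcal E_{ij})\varphi_j,\qquad G_{ij}=P_{i+1}\cdots P_{j-1}Q_j.\tag{A.2}$$

For $g=j-i\le k$, the error operator is

$$\mathcal E_{ij}=(1-\omega)(q^{g-k}-1)G_{ij}.$$

For $g>k$, the identity $(1-\omega)\sum_{\ell=k}^{g-1}\omega^{\ell-k}+\omega^{g-k}=1$ shows that

$$\mathcal E_{ij}=(1-\omega)\sum_{\ell=k}^{g-1}\omega^{\ell-k}\big(\bar P_{i+1}\cdots\bar P_{j-\ell}-P_{i+1}\cdots P_{j-\ell}\big)P_{j-\ell+1}\cdots P_{j-1}Q_j .$$

By Assumption 3, any two values of $P_{j-\ell+1}\cdots P_{j-1}Q_j\varphi$ differ by at most $2M\rho^{\ell-1}\|\varphi\|$. So do any two averages of this function. Since $|1-\omega|\le3$ and $1-\Lambda\rho\ge(1-\rho)/2$, we obtain

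$$\|\mathcal E_{ij}\|\le3q^{g-k}\quad(g\le k),\qquad \|\mathcal E_{ij}\|\le e_k:=\frac{12M\rho^{k-1}}{1-\rho}\quad(g>k).\tag{A.3}$$

*Step 2: summing the main terms.* Put $\chi_i=-v\sum_{j>i}\mathcal E_{ij}\varphi_j$, so that (A.2) reads $\varphi_i=1+\chi_i-v\sum_{j>i}G_{ij}\varphi_j$. Let $E^0_{i,z}$ denote expectation under no treatment, starting from state $z$ after step $i$. Iterating the recursion and summing over the intermediate event times yields

$$\varphi_i(z)=E^0_{i,z}\prod_{j>i}(1-vr_j)+\chi_i(z)-vE^0_{i,z}\sum_{j>i}r_j\Big\{\prod_{i<l<j}(1-vr_l)\Big\}\chi_j(Z_{t+j+1}).\tag{A.4}$$

At $\omega=1$ every $\chi_j$ vanishes, which proves the first claim.

Now let $u\in\mathcal S$, so that $v\in\mathcal S$. The first term of (A.4) has modulus at most one. On every path, (A.1) gives

$$|v|\sum_{j>i}r_j\prod_{i<l<j}|1-vr_l|\le\frac{|v|}{1-|1-v|}\le2.$$

Consequently $\|\varphi_i\|\le1+3\max_{j\ge i}\|\chi_j\|$.

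*Step 3: closing the recursion.* Let $m_i=\max_{j\ge i}\|\varphi_j\|$. By (A.3),

$$\max_{j\ge i}\|\chi_j\|\le\frac{3|u|}{1-q}\,m_i+|v|e_k\sum_{j>i}m_j\le\frac{m_i}6+|v|e_k\sum_{j>i}m_j .$$

The right side is nonincreasing in $i$. Step 2 therefore gives $m_i\le2+6|v|e_k\sum_{j>i}m_j$. By backward induction,

$$m_0\le2(1+6|v|e_k)^L\le2e^\Gamma.\qquad ∎$$

### A.3 Extrapolation

**Lemma 6.** *Almost surely,*

$$\big|E(\hat Y_t\mid\mathcal F)-E\{Y_{t,\Delta}(\bar A_t,\bar0)\mid\mathcal F\}\big|\le\varepsilon\qquad\text{and}\qquad|\hat Y_t|\le e^{C\Psi}.$$

*Proof.* For $|\zeta|\le1/4$, we have $|u(\zeta)|\le5u_0/3$ and $|\arg u(\zeta)|\le2\arcsin(1/4)<\pi/6$. Thus $u(\zeta)\in\mathcal S$. Cauchy's inequalities and Lemmas 4 and 5 give

$$|c_{ll'}|\le4^l(8/q)^{l'},\qquad |E(c_{ll'}\mid\mathcal F)|\le2e^\Gamma4^l\Lambda^{-l'}.\tag{A.5}$$

Since $1-q^ku(\zeta)=(z_0+\zeta)/(1+z_0\zeta)$, Lemma 5 also shows that the numbers $a_l=\sum_{l'}E(c_{ll'}\mid\mathcal F)$ are the Taylor coefficients of

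$$\tilde F(\zeta)=F\Big(\frac{z_0+\zeta}{1+z_0\zeta}\Big).$$

This function is analytic near the closed unit disc and bounded by one on it. It satisfies $\tilde F(\zeta(z))=F(z)$.

We use the following classical bound from the optimal recovery of bounded analytic functions:

$$\Big|\tilde F(\zeta)-\sum_{l<d_1}a_l\zeta^l\big(1-|\zeta|^{2(d_1-l)}\big)\Big|\le|\zeta|^{d_1}\qquad(|\zeta|<1).\tag{A.6}$$

To verify it, write the difference as

$$\zeta^{d_1}\Big(\sum_{l\ge d_1}a_l\zeta^{l-d_1}+\sum_{l<d_1}a_l\bar\zeta^{\,d_1-l}\Big).$$

The bracket is the Poisson integral of $x^{-d_1}\tilde F(x)$ over $|x|=1$, so its modulus is at most one.

For $|z|=1/2$,

$$1-|\zeta(z)|^2=\frac{(1-z_0^2)(1-|z|^2)}{|1-z_0z|^2}\ge\frac{1-z_0}3.$$

The error in (A.6) at $\zeta(z)$ is therefore at most $\exp\{-d_1(1-z_0)/6\}$.

With $h'=h-R_{t+1}$, coefficient extraction gives

$$1-E\{Y_{t,\Delta}(\bar A_t,\bar0)\mid\mathcal F\}=\frac1{2\pi\mathrm i}\oint_{|z|=1/2}\frac{F(z)}{z^{h'}(1-z)}\,dz .$$

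As a linear functional of $F$ on this circle, the integral has norm at most $2^h$. In particular, $|\lambda_l(h')|\le2^h$. By (3), (A.5) and (A.6), the conditional bias is at most

$$2^he^{-d_1(1-z_0)/6}+\frac{2^h4^{d_1}e^\Gamma\Lambda^{-d_2}}{\Lambda-1}\le\frac\varepsilon2+\frac\varepsilon2 .$$

The first bound in (A.5) gives $|\hat Y_t|\le1+2^h4^{d_1}(8/q)^{d_2}$. The choice of $k$ implies $\Delta(q\rho)^k\le sq^{-k}$. Hence $\Gamma$, $d_1$ and $d_2$ are all at most $Csq^{-k}$. By minimality of $k$, we have $q^{-(k-1)}\le\max\{1,(\Delta/s)^\kappa\}$. Thus $sq^{-k}\le\Psi/q$, which proves the second claim. ∎

### A.4 Mean Squared Error

Let $\bar\xi^a=T^{-1}\sum_t\xi_t^a$ for one individual. By randomization and Lemma 6, $E(\bar\xi^a\mid U)$ is within $\varepsilon$ of

$$T^{-1}\sum_tE\{I_tY_{t,\Delta}(\bar A_{t-1},a,\bar0)\mid U\}\in[0,1].$$

Thus $|E\bar\xi^a-\nu_a|\le\varepsilon$ and $\mathrm{Var}\{E(\bar\xi^a\mid U)\}\le1$. Also $|\xi_t^a|\le e^{C\Psi}$.

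Choose $\ell_0$ with $M\rho^{\ell_0}\le1/2$. The kernel under the trial design satisfies $\bar P_j\ge qP_j$. A product of $\ell_0$ consecutive design kernels is therefore a mixture that gives weight $q^{\ell_0}$ to the product of the untreated kernels. It contracts total variation by a factor of at most $1-q^{\ell_0}/2$. By the Markov property, for $t'\ge t+\Delta$,

$$|\mathrm{Cov}(\xi_t^a,\xi_{t'}^a\mid U)|\le e^{C\Psi}(1-q^{\ell_0}/2)^{\lfloor(t'-t-\Delta)/\ell_0\rfloor}.$$

Bounding the remaining covariances by $e^{C\Psi}$ and summing gives $\mathrm{Var}(\bar\xi^a\mid U)\le e^{C\Psi}/\lceil T/\Delta\rceil$. Since individuals are independent,

$$E(\hat\nu_a-\nu_a)^2\le\varepsilon^2+\frac1n+\frac{e^{C\Psi}}N .$$

Finally, $|\hat\beta-\beta|\le(|\hat\nu_1-\nu_1|+|\hat\nu_0-\nu_0|)/\eta$. With $\varepsilon=\eta\delta/4$, Theorem 1 follows. ∎

## B Proofs of Theorem 2 and Proposition 3

We use the standard two-point argument. Suppose two models have effects at least $4\delta$ apart, and an estimator has mean squared error at most $\delta^2$ under both. Choosing the model whose effect is nearer the estimate errs with probability at most $1/4$ under each. The two laws of the data must therefore satisfy

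$$\mathrm{TV}\ge1/2.\tag{B.1}$$

Below, "position $j$" refers to the pair $(A_j,R_{j+1})$. An individual is *always active* if all of their sub-outcomes equal one. Write $b=\log(1/\delta)$.

### B.1 The Number of Participants

Let a fraction $\alpha$ of individuals be always active. Give the others $h-1$ certain events in every period of $\Delta$ positions, with a uniformly random phase, and let $R_{j+1}=A_j$ elsewhere. Then

$$\nu_0=\alpha,\qquad \nu_1=\alpha+f(1-\alpha),\qquad f=1-(h-1)/\Delta\ge1/2 .$$

Thus $|d\beta/d\alpha|=f/(\alpha\nu_1)\ge1/2$. Compare $\alpha=1/2$ with $\alpha=1/2+8\delta$. Even if the types are revealed, Pinsker's inequality gives $\mathrm{TV}\le\delta\sqrt{128n}$. By (B.1), $n\ge1/(512\delta^2)$.

If $b>\epsilon_2\Delta$, for the constant $\epsilon_2$ chosen next, then $\Psi\le Cb$. For small $\delta_0$, the bound just proved gives $N\ge1/\delta\ge e^{c\Psi}$. We may therefore assume $b\le\epsilon_2\Delta$.

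### B.2 Choice of Scales

We need the following result.

**Theorem (Paturi, 1992).** *There is an absolute constant $c_P>0$ with the following property. Let $g:\{0,\dots,K\}\to\{0,1\}$ be nonconstant, and let $\gamma=\min\{|2i-K+1|:g(i)\ne g(i+1)\}$. Every real polynomial within $1/3$ of $g$ on $\{0,\dots,K\}$ has degree at least $c_P\sqrt{K(K-\gamma)}$.*

Put $c_1=\min(1/12,c_P/2)$ and $\epsilon_1=(c_1/320)^2$. Let

$$\sigma=b\ \text{ if }h\le b,\qquad \sigma=\min(h,\lfloor\epsilon_2\Delta\rfloor)\ \text{ if }h>b .$$

Then $\max(1,\epsilon_2s/2)\le\sigma\le\epsilon_2\Delta$. In this supplement, $k$ is the least integer with $\Delta(q^2\rho)^k\le\epsilon_1\sigma$. Define

$$m=\lfloor\Delta/40\rfloor,\quad y=(1-\rho)\rho^k,\quad K=\lfloor my/2\rfloor,\quad d=\lfloor c_1\sqrt{K\sigma}\rfloor .$$

Since $\rho=(q^2\rho)^{1-2\kappa}$, minimality of $k$ gives

$$\Delta\rho^k\ge(q^2\rho\epsilon_1)^{1-2\kappa}\,\sigma(\Delta/\sigma)^{2\kappa}.$$

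As $\epsilon_2\to0$, the quantities $\Delta$, $k$ and $K/\sigma$ tend to infinity uniformly, while $k=O(\log\Delta)$. Fix $\epsilon_2$ small enough that

$$1\le k\le m,\quad y\le\frac{1-q}4,\quad ky\le\frac12,\quad K\ge\max\Big(16\sigma,\frac{\Delta y}{100}\Big),\quad d\ge\max\Big(10,\frac{c_1}2\sqrt{K\sigma}\Big).$$

It follows that

$$c\Psi\le d\le K/2,\qquad 8\Delta yq^k=8\sqrt{\Delta y\cdot\Delta yq^{2k}}\le80\sqrt{\epsilon_1K\sigma}\le d/2.\tag{B.2}$$

### B.3 A Family of Models

Fix an integer $0\le h_0\le h-1$ and a distribution $\pi$ on $\{0,\dots,K\}$. Run the Bernoulli design on all integer positions, and observe only positions $1,\dots,T+\Delta-1$.

An individual is always active with probability $9/10$. For the others, divide time into periods of length $\Delta$ with a uniformly random phase. The first $m$ positions of each period form a *cluster*, and the next $h_0$ positions are *padding*.

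Independently in each cluster, draw $D\sim\pi$ and independent uniform variables $V_j\in(0,1)$, one per position. Let $\mathcal D$ be the positions of the $D$ smallest variables. Let $V_{(D)}$ be the $D$-th smallest value, with $V_{(0)}=0$, and put

$$x=\frac{(y-V_{(D)})_+}{1-V_{(D)}}\le y.$$

Set $x_j=x$ within the cluster and $x_j=0$ outside clusters. The type $U$ records whether the individual is always active, the phase, and the pairs $(\mathcal D,x)$. It does not record the $V_j$ themselves.

An event occurs at position $j$ if $A_j=1$, if $j$ is padding, if $j\in\mathcal D$, or if a *decoy* fires. Given $U$ and the treatments, decoys fire independently. The probability is $x_j$ if one of $A_{j-k},\dots,A_{j-1}$ equals one, and zero otherwise.

**Lemma 7.** *This model belongs to $\mathcal P$, with $M=1$, and its marginal effect is constant in $t$.*

*Proof.* We generate the decoys from states in $\{0,\dots,k\}$, by the following rules.

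- If $A_j=1$, set $Z_{j+1}=1$. A decoy is immaterial here, since an event occurs anyway.
- If $A_j=0$ and $Z_j=0$, no decoy fires and $Z_{j+1}=0$.
- If $A_j=0$ and $Z_j=\ell\ge1$, draw $(W,S)\in\{0,1\}^2$ as described next. A decoy fires if $W=1$, and $Z_{j+1}=(\ell+1)S$.

In the third rule, each value other than $(0,0)$ receives $\rho^{-(\ell-1)}$ times its probability under

$$\mathrm{Bernoulli}(x_j)\otimes\mathrm{Bernoulli}\{\rho^\ell\mathbb 1(\ell<k)\}.\tag{B.3}$$

These masses total at most $(y+\rho^\ell)/\rho^{\ell-1}\le1$. The remaining mass goes to $(0,0)$.

Suppose the last treatment was at $j-\ell$, with $\ell\le k$. We claim that, given the treatments and earlier decoys, $Z_j=\ell$ with probability $\rho^{\ell-1}$ and $Z_j=0$ otherwise. This holds for $\ell=1$. If it holds for $\ell$, averaging over $Z_j$ gives $(W,S)$ exactly the law (B.3). This proves the claim at the next step and shows that the decoys have the stated law.

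From any state, an untreated step leads to state $0$ with probability at least $1-\rho$. This gives Assumption 3. The random phase makes the model stationary, so the effect is constant in $t$. Finally, $\nu_0,\nu_1\ge9/10$. ∎

**Lemma 8.** *If $\pi_0$ and $\pi_1$ have the same first $d$ moments, the resulting laws of the data satisfy $\mathrm{TV}\le6Ne^{-d/2}$.*

*Proof.* Given $U$, the indicators $\mathbb 1(V_j\le y)$ for $j\notin\mathcal D$ are independent Bernoulli$(x)$ variables. We may therefore use them as the decoy coins without changing the law of the observed data.

In each cluster, let $\mathcal M=\{j:V_j\le y\}$. Call $j$ *quiet* if $A_{j-k}=\dots=A_j=0$, and let $J$ be the number of quiet positions in $\mathcal M$.

Reveal who is always active, the phases, all treatments and all sets $\mathcal M$. This information has the same law under both priors and is independent of the counts $D$. Suppose $|\mathcal M|\ge K$. Given $D$, the set $\mathcal D$ is then a uniformly random $D$-subset of $\mathcal M$. At an untreated position that is not quiet, the sub-outcome is $\mathbb 1(j\in\mathcal M)$, which has already been revealed.

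The only remaining information is which of the $J$ quiet positions of $\mathcal M$ belong to $\mathcal D$. A specified pattern with $i$ members has probability

$$\frac{(D)_i\,(|\mathcal M|-D)_{J-i}}{(|\mathcal M|)_J},$$

where $(\cdot)_i$ is a falling factorial. This is a polynomial in $D$ of degree $J$. Clusters are conditionally independent. Hence the two conditional laws coincide whenever $|\mathcal M|\ge K$ and $J\le d$ in every cluster that meets the trial.

Chernoff's bound gives $P(|\mathcal M|<K)\le e^{-my/8}\le e^{-d/2}$. To bound $J$, sum over subsets $\mathcal T$ of the cluster:

$$Ee^J\le\sum_{\mathcal T}(2y)^{|\mathcal T|}P(\text{all of }\mathcal T\text{ is quiet}).$$

For nonempty $\mathcal T$ with successive gaps $g_1,g_2,\dots$, the probability is at most $q^k\prod_i(q^k+q^{g_i})$. Expand this product. Each term splits $\mathcal T$ into groups, each with one leader carrying $q^k$ followed by elements carrying $q^{g_i}$. The followers of one leader contribute a total factor of at most

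$$\sum_{l\ge0}\Big(\frac{2yq}{1-q}\Big)^l\le2 .$$

By (B.2),

$$Ee^J\le\sum_i\binom mi(4yq^k)^i\le e^{4myq^k}\le e^{d/2}.\tag{B.4}$$

Thus $P(J>d)\le e^{-d/2}$. At most $3N$ clusters meet the trial, and a union bound completes the proof. ∎

**Lemma 9.** *Let $D_*=h-1-h_0$. There is $f\ge9/20$, not depending on $\pi$, such that*

$$\frac{f\,\pi(D_*)}{10}\le\beta\le\frac{f\,\pi(D_*)+1/20}9 .$$

*Proof.* Consider an individual who is not always active. Suppose $t$ lies neither in a cluster nor in the $k$ positions before one. The window then contains $h_0$ padding positions and one whole cluster, and no decoy fires under either excursion. The event count under $a=0$ is $h_0+D$. Treatment at $t$ adds one event unless $t$ is padding.

So treatment changes the outcome exactly when $t$ is not padding and $D=D_*$. The fraction of phases for which $t$ is of this kind and is not padding is $f=1-(m+k+h_0)/\Delta\ge9/20$.

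The phases excluded at the start have probability at most $1/20$. On them, treatment can only add events when the same decoy coins are used for both excursions. Hence

$$f\pi(D_*)\le10(\nu_1-\nu_0)\le f\pi(D_*)+1/20 .$$

Since $9/10\le\nu_0\le\nu_1\le1$, we have $\nu_1-\nu_0\le\beta\le\frac{10}9(\nu_1-\nu_0)$. ∎

### B.4 Separating the Effects

We now find $\pi_0$ and $\pi_1$ with the same first $d$ moments and with effects at least $4\delta$ apart.

**Case 1: $h>b$.** Take $h_0=h-\sigma$, so that $D_*=\sigma-1$. For $g(i)=\mathbb 1(i=D_*)$, we have $K-\gamma\ge2\sigma-1\ge\sigma$. By Paturi's theorem, the distance from $g$ to the polynomials of degree at most $d$ exceeds $1/3$.

By linear programming duality, there is a signed measure of total absolute mass one that annihilates these polynomials and has mass greater than $1/3$ at $D_*$. Let $\pi_0$ and $\pi_1$ be twice its positive and negative parts. Then $\pi_0(D_*)>2/3$ and $\pi_1(D_*)=0$. By Lemma 9, the effects differ by at least $f/15-1/180>1/50$. This exceeds $4\delta$ for small $\delta_0$.

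**Case 2: $h\le b$.** Take $h_0=h-1$, so that $D_*=0$, and put $\theta_*=4b/K\le1/4$. Let $\theta_0,\dots,\theta_d$ be the extremal points of the Chebyshev polynomial $T_d$, transferred to $[\theta_*,1]$. Let $w_i$ be the Lagrange weights satisfying $Q(0)=\sum_iw_iQ(\theta_i)$ for every polynomial $Q$ of degree at most $d$. Their signs alternate, so

$$\sum_i|w_i|=T_d\Big(\frac{1+\theta_*}{1-\theta_*}\Big)\le\Big(\frac{1+\sqrt{\theta_*}}{1-\sqrt{\theta_*}}\Big)^d\le e^{3d\sqrt{\theta_*}}\le e^{b/2}.$$

Consider the signed measure with mass $1$ at $0$ and mass $-w_i$ at $\theta_i$. It annihilates polynomials of degree at most $d$. Normalize its positive and negative parts to probability laws $\tau_0$ and $\tau_1$. These have the same first $d$ moments. Moreover, $\tau_0(\{0\})\ge\sqrt\delta$, and $\tau_1$ is supported on $[\theta_*,1]$.

Let $\pi_a$ be the law of $D\sim\mathrm{Binomial}(K,\theta)$ with $\theta\sim\tau_a$. The first $d$ moments of $\pi_0$ and $\pi_1$ also agree. Under $\pi_0$, Lemma 9 gives $\beta\ge9\sqrt\delta/200$.

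Every window contains at least half of some cluster. Given $D$, the set $\mathcal D$ misses that part with probability at most $2^{-D}$. If it does not miss, the padding brings the count to at least $h$. Under $\pi_1$, therefore,

$$1-\nu_0\le\tfrac1{10}E\,2^{-D}\le\tfrac1{10}(1-\theta_*/2)^K\le\delta^2/10,$$

and so $\beta\le\delta^2/9$. For small $\delta_0$, the two effects differ by at least $4\delta$.

In both cases, (B.1), Lemma 8 and (B.2) give

$$N\ge e^{d/2}/12\ge e^{d/4}\ge e^{c\Psi}.$$

### B.5 Time-Homogeneous Dynamics

Let $h=1$ and $T\le\Delta$. The models in Section B.1 are then time-homogeneous. Since $h\le b$, it remains only to modify Case 2.

Keep the always-active fraction $9/10$, and give each other individual a single value $\theta\sim\tau_a$. Replace the clusters by independent spontaneous events, with probability $\theta y$ at every position. Treatments still cause events. Generate decoys as in Lemma 7, with the constant probability $x_j=(y-\theta y)/(1-\theta y)$. The state space is finite and the transition laws do not depend on time.

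The sub-outcome at an untreated position can now be represented as $\mathbb 1(V_j\le\theta y)$ if the position is quiet, and as $\mathbb 1(V_j\le y)$ otherwise. Define $\mathcal M$ and $J$ over the whole trial. Given the treatments and $\mathcal M$, the likelihood is a polynomial in $\theta$ of degree $J$. By (B.2), the bound (B.4) still holds with $2\Delta$ in place of $m$. Hence $\mathrm{TV}\le ne^{-d/2}$.

When $\theta=0$, the outcome under $a=1$ is one. The outcome under $a=0$ is zero unless a decoy fires in the first $k$ positions, which has probability at most $ky\le1/2$. Thus $\beta\ge\sqrt\delta/20$ under $\tau_0$. Under $\tau_1$,

$$\beta\le(1-\theta_*y)^\Delta/9\le\delta^4/9 .$$

The effects are again at least $4\delta$ apart, so $N=n\ge e^{d/2}/2\ge e^{c\Psi}$. This completes the proof of Theorem 2. ∎

### B.6 Proof of Proposition 3

Let half of the individuals be always active. For the others, let $R_{j+1}=A_j$ at every position in the first model. The second model is the same except that $R_{\Delta+1}=1$. Both models belong to $\mathcal P$, and their effects are $\log2$ and $0$.

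Couple the two models by using the same types and treatments. The retained observations of an individual can differ only if $A_2=\dots=A_\Delta=0$. Thus $\mathrm{TV}\le nq^{\Delta-1}$, and (B.1) gives the result. ∎
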